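# False discovery proportion control in high-dimensional regression in nearly linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable selection by the de-sparsified Lasso requires one auxiliary regression for each of the $p$ predictors. We show that the false discovery proportion (FDP) can be controlled without them. Consider a Gaussian design with $n\le p$ rows and an unknown covariance matrix whose eigenvalues lie between known constants. Suppose that at most $\sqrt n/\ln p$ coefficients are non-zero and that the noise level is known within a constant factor. We give a procedure that multiplies the design matrix by $O(\ln^4p)$ vectors, runs in time $O(np\ln^4p)$, and keeps the FDP below a given level with probability tending to 1. It needs neither a sparse precision matrix nor a minimum signal strength. For all but a vanishing fraction of supports, it attains the sharp information-theoretic signal threshold.

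Two lower bounds explain these restrictions. First, let $p\ge n^8$ and $1\ll s\ll n/\ln p$. A procedure that uses $o(s^2\ln p/n)$ matrix–vector products and controls the FDP below $1/2$ over $s$-sparse models can then be powerless at any constant multiple of the threshold. Second, a nearly linear time method that finds the large coefficients for every support would solve the Gaussian light bulb problem with exponent arbitrarily close to 1.

## 1. Introduction

In high-dimensional regression, inference is far more expensive than estimation. Consider the sparse linear model
$$y=\mathbf x^\top\boldsymbol\beta+\varepsilon$$
with $p$ predictors, $n$ observations and $s_0$ non-zero coefficients. We wish to select predictors so that only a small proportion of those selected have $\beta_j=0$.

For well-conditioned designs, $\boldsymbol\beta$ can be estimated at the Lasso rate with a logarithmic number of passes over the data [19, 26]. Tests are usually based on the de-sparsified Lasso (DLasso) [11, 24, 27], which solves a further high-dimensional problem for each predictor. Solved separately, these problems take at least of order $np^2$ operations. Jeng and Chen [12] use DLasso to rank predictors and estimate the FDP, and Javanmard and Javadi [10] use it to control the false discovery rate. Jeng and Chen identify the $p$ nodewise regressions as the computational bottleneck, and ask whether this step can be accelerated without losing accuracy.

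Several shortcuts are known.

- Screen-and-clean and data-splitting methods [6, 25] are cheap, but their validity requires the screening step to retain the relevant predictors. Weak signals that are missed act as confounders.
- Model-X knockoffs [5] require the distribution of the predictors. The closed-form correction in [2] is designed for uncorrelated predictors.
- Debiasing has been reformulated for groups [18] and in the sample dimension [28].
- One can test only the screened predictors, as in [16]. This still leaves of order $s_0$ auxiliary regressions. Fast rectangular matrix multiplication [15] can absorb that factor only up to about $s_0=n^{0.3}$.

In this paper, we show that $O(\ln^4p)$ passes suffice throughout the range $s_0\le\sqrt n/\ln p$. This covers the range in which DLasso is valid without assumptions on the precision matrix [4, 11]. The main tool de-sparsifies up to order $n/\ln p$ coefficients together, with a number of passes that does not depend on how many there are. Its root mean square bias obeys the usual bound for a single DLasso coordinate.

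For Gaussian designs with bounded spectrum, the resulting procedure controls the FDP for every support. For almost every support, its signal threshold is optimal among all procedures. We then show that neither the sparsity range nor the words "almost every" can be removed cheaply. The first limit is unconditional for algorithms based on matrix–vector products, when $p\ge n^8$. The second is a reduction from the light bulb problem.

The article is organized as follows. Section 2 presents the method and its guarantees. Section 3 gives the computational limits, and Section 4 discusses what remains open. All proofs are in the appendix.

## 2. Theory and Method

### 2.1 Notations

Limits are taken as $p\to\infty$. The symbols $c$ and $C$ denote positive constants that may change from line to line. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. For $U\subset\{1,\dots,p\}$, $\mathbf P_U$ is the coordinate projection onto $U$ and $\mathbf 1_U$ the indicator vector. Let $S_0=\{j:\beta_j\ne0\}$ and $s_0=|S_0|$. A selected set $D$ has
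$$FDP=|D\setminus S_0|/(|D|\vee1).$$

A *pass* is a product of the design matrix, or its transpose, with one vector. Running times count arithmetic operations and draws of random numbers, so a pass takes time $O(np)$.

### 2.2 Regression model and the pilot estimator

We observe $\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon$, where $\mathbf X=[\mathbf x_1,\dots,\mathbf x_p]\in\mathbb R^{n\times p}$. We use the following assumptions.

**A1)** The rows of $\mathbf X$ are i.i.d. $\mathcal N_p(0,\boldsymbol\Sigma)$. The matrix $\boldsymbol\Sigma$ is unknown, with eigenvalues in $[1/\kappa,\kappa]$ for a known constant $\kappa>1$. The noise $\boldsymbol\varepsilon\sim\mathcal N_n(0,\sigma^2\mathbf I)$ is independent of $\mathbf X$, with $\sigma\in[1/2,1]$ unknown. Also $\|\boldsymbol\beta\|_2\le p$.

**A2)** $\ln^2p\le n\le p$ and $s_0\le\sqrt n/\ln p$.

The bound on $\|\boldsymbol\beta\|_2$ serves only to limit a number of iterations. We write $\mathcal P(s)$ for the set of models that satisfy A1) and have $s_0\le s$. Throughout,
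$$\nu=1/(2\kappa),\qquad q=1-1/(4\kappa^2).$$

The pilot estimator is iterative soft thresholding with decreasing thresholds, in the spirit of [19, 26]. On a sample of $n_1\in[n/2,n]$ observations, put $\lambda=3\sqrt{\ln p/n_1}$ and $\lambda_i=\max\{p\,((1+q)/2)^i,\lambda\}$. Starting from $\boldsymbol\beta^0=0$, let
$$\boldsymbol\beta^{i+1}=\operatorname{soft}_{\lambda_i}\{\boldsymbol\beta^i+\nu\mathbf X^\top(\mathbf y-\mathbf X\boldsymbol\beta^i)/n_1\}.$$
Set $\hat{\boldsymbol\beta}=\boldsymbol\beta^i$ for the first $i$ with $\lambda_i=\lambda$. This takes $O(\ln p)$ passes.

**Lemma 1.** Assume A1) and A2). With probability tending to 1,
$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_2\le C\lambda\sqrt{s_0}\quad\text{and}\quad\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_1\le C\lambda s_0 .$$

### 2.3 De-sparsifying many coefficients at once

In this subsection $\mathbf X$ is a fixed matrix with $m$ rows. Let $\hat{\boldsymbol\Sigma}=\mathbf X^\top\mathbf X/m$ and $\mathbf A=\mathbf I-\nu\hat{\boldsymbol\Sigma}$. We say that $\mathbf X$ satisfies $\mathrm{SE}(M)$ if every principal submatrix of $\hat{\boldsymbol\Sigma}$ of order at most $2M$ has its eigenvalues in $[1/(2\kappa),2\kappa]$. In that case
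$$\|\mathbf P_{U'}\mathbf A\mathbf P_U\|\le q\quad\text{whenever }|U|,|U'|\le M,\tag{1}$$
because the principal submatrix of $\mathbf A$ on $U\cup U'$ has its eigenvalues in $[0,q]$.

Fix a set $K$ of $k\le M$ coordinates, and let $\mathbf H_0$ be the $p\times k$ matrix formed by the corresponding columns of $\mathbf I$. To de-sparsify these coordinates we need a matrix $\hat{\boldsymbol\Theta}$ with $\hat{\boldsymbol\Sigma}\hat{\boldsymbol\Theta}\approx\mathbf H_0$. The Neumann series $\nu\sum_i\mathbf A^i\mathbf H_0$ diverges in general when $p>m$. We therefore prune each term to its $M$ largest rows. By (1), the pruned terms contract, and every discarded row is small.

The series is never formed. Its row norms are needed only within a constant factor, so they can be read off from $O(\ln p)$ random combinations of its columns. The pruning resembles the truncation iteration of Lyubarskii and Vershynin [17]. Estimating the row norms of an implicit matrix in this way is an idea of Spielman and Srivastava [21].

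**Algorithm 1 (block de-sparsification).** The inputs are $\mathbf X,\mathbf y,K,M$ and a pilot $\hat{\boldsymbol\beta}$.

1. Set $J=\lceil2\kappa^2\ln M\rceil$ and $r=\lceil50\ln p\rceil$.
2. For $i=1,\dots,J-1$, draw a new $k\times r$ standard Gaussian matrix $\boldsymbol\Xi_i$. Compute, from right to left,
$$\mathbf A\mathbf P_{U_{i-1}}\mathbf A\cdots\mathbf P_{U_1}\mathbf A\mathbf H_0\boldsymbol\Xi_i,$$
and let $U_i$ index its $M$ rows of largest norm.
3. Let $\mathbf g=\mathbf X^\top(\mathbf y-\mathbf X\hat{\boldsymbol\beta})/m$ and $\mathbf v=\mathbf g$. For $i=J-1,\dots,1$, replace $\mathbf v$ by $\mathbf g+\mathbf A\mathbf P_{U_i}\mathbf v$.
4. Return $\hat{\mathbf b}=\hat{\boldsymbol\beta}_K+\nu\mathbf v_K$.

**Theorem 1.** Let $\mathbf X$ satisfy $\mathrm{SE}(M)$ with $2\le M\le p$. Let $K$ be a fixed set of size $k\le M$, and let $\boldsymbol\varepsilon\sim\mathcal N_m(0,\sigma^2\mathbf I)$. Algorithm 1 uses $O(\ln p\ln^2M)$ passes. For any pilot,
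$$\sqrt m\,(\hat{\mathbf b}-\boldsymbol\beta_K)=\mathbf w-\boldsymbol\delta .$$
Given the $\boldsymbol\Xi_i$, the vector $\mathbf w$ is centered Gaussian with covariance at most $8\kappa^3\sigma^2\mathbf I$. With probability at least $1-2Jp^{-3}$,
$$\|\boldsymbol\delta\|_2\le8\kappa^2\sqrt{km/M}\;\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_1 .\tag{2}$$

Gaussian designs allow $M\asymp m/\ln p$; see Lemma 2 in the appendix. With Lemma 1, the bound (2) becomes
$$k^{-1/2}\|\boldsymbol\delta\|_2\le Cs_0\ln p/\sqrt n .$$
This is the familiar bias bound for DLasso, now in mean square over $K$. The variance is within a constant factor of that of DLasso; we do not claim that the two are equal.

Smaller blocks give a bound for every coordinate. In the resulting running time, $np^2$ is replaced by $s^2p^2$, up to logarithms.

**Corollary 1.** Assume A1) and A2), and let a bound $s\ge s_0\vee1$ be known. In time $O(s^2p^2\ln^7p)$ one can compute $\hat{\mathbf b}\in\mathbb R^p$ with $\sqrt n(\hat{\mathbf b}-\boldsymbol\beta)=\mathbf w-\boldsymbol\delta$. Given $\mathbf X$ and the random matrices of the algorithm, $\mathbf w$ is centered Gaussian. With probability tending to 1, its conditional variances are at most $8\kappa^3$ and $\|\boldsymbol\delta\|_\infty\le C(s\ln p/\sqrt n+1/\ln p)$.

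### 2.4 Algorithm for FDP control

The FDP is an average over the selected set, so a mean square bound is enough to control it. We rank the predictors cheaply on most of the sample, and check initial segments of the ranking on the rest. This follows the screen-and-clean plan of [25]. The difference is that the cleaning step remains valid when relevant predictors have been screened out.

**Algorithm 2 (FDP control at level $\alpha$).**

1. Let $\tau=(\ln p)^{1/8}$. Hold out $m=\lceil n/\tau^4\rceil$ observations, and let $M=\lfloor m/(512\ln p)\rfloor$.
2. On the other $n_1=n-m$ observations, compute $\hat{\boldsymbol\beta}$. Put $\bar\beta_j=\hat\beta_j1\{|\hat\beta_j|>\tau^{1/4}\lambda\}$.
3. On the same observations, compute
$$u_j=\|\mathbf x_j\|_2\bar\beta_j+\mathbf x_j^\top(\mathbf y-\mathbf X\bar{\boldsymbol\beta})/\|\mathbf x_j\|_2 .$$
Let $K_k$ be the $k$ predictors with the largest $|u_j|$.
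4. For each $k=1,2,4,\dots$ not exceeding $M$, run Algorithm 1 on the held-out observations with $K_k$ and $\hat{\boldsymbol\beta}$. Call its output $\hat{\mathbf b}^{(k)}$, and let $D_k=\{j\in K_k:\sqrt m\,|\hat b_j^{(k)}|>\tau\}$.
5. Accept $k$ if $k/\tau\le\alpha|D_k|$. Return $D=D_k$ for the largest accepted $k$, or $D=\emptyset$ if there is none.

**Theorem 2.** Assume A1) and A2), and fix $\alpha\in(0,1)$. Algorithm 2 uses $O(\ln^4p)$ passes and time $O(np\ln^4p)$. Uniformly over these models,
$$\Pr(FDP\le\alpha)\to1 .$$

Theorem 2 places no condition on the support, on the smallest non-zero coefficient, on the sparsity of $\boldsymbol\Sigma^{-1}$, or on the number of discoveries.

### 2.5 Ranking efficiency and power

The ranking in Algorithm 2 can miss a coefficient whose effect is cancelled by correlated signals. Most supports do not allow much cancellation. Call an entry of $\boldsymbol\Sigma$ *heavy* if its absolute value exceeds $p^{-1/20}$, and *light* otherwise. Call a set $S$ *regular* for $\boldsymbol\Sigma$ if the following hold.

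- **R1)** Every column of $\boldsymbol\Sigma$ has at most two heavy entries in the rows $S$.
- **R2)** In every column, the absolute values of the light entries in the rows $S$ sum to at most $2\kappa/\ln p$.
- **R3)** At most $|S|p^{-1/5}$ indices $j\in S$ have a heavy entry $\Sigma_{jl}$ with $l\in S\setminus\{j\}$.

When $\boldsymbol\Sigma=\mathbf I$, every set is regular. For $s_0\ge1$, define the threshold
$$\beta_j^*=\sigma\sqrt{\frac{2\ln(p/s_0)}{n\Sigma_{jj}}}.\tag{3}$$

**Theorem 3.** Assume A1), A2) and $s_0\ge1$. Fix $\alpha,a\in(0,1)$.

(i) Uniformly in $\boldsymbol\Sigma$, a fraction $1-o(1)$ of all sets of size $s_0$ are regular.

(ii) If $S_0$ is regular, the output of Algorithm 2 satisfies
$$|\{j\notin D:|\beta_j|\ge(1+a)\beta_j^*\}|=o_{\Pr}(s_0),$$
whatever the values of the non-zero coefficients.

(iii) Let $S_0$ be a uniformly random set of size $s_0$, with $\beta_j=(1-a)\beta_j^*$ on $S_0$. Every procedure with $\Pr(FDP\le\alpha)\to1$ has $|D\cap S_0|=o_{\Pr}(s_0)$, even if it knows $\boldsymbol\Sigma$, $\sigma$ and $s_0$.

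The threshold (3) is familiar from the rare and weak signal literature [8, 13], and the argument for (iii) is standard. What is new is that the threshold is attained in nearly linear time by a procedure that is valid for every support.

For comparison, the standardized DLasso statistic has mean about $\sqrt n\beta_j/\{\sigma(\boldsymbol\Sigma^{-1})_{jj}^{1/2}\}$. Thresholding it as in [12] therefore requires (3) with $1/\Sigma_{jj}$ replaced by $(\boldsymbol\Sigma^{-1})_{jj}$. The latter is strictly larger unless predictor $j$ is uncorrelated with all the others.

## 3. Computational Limits

### 3.1 The range of sparsity

A *$T$-pass procedure* sees $\mathbf y$ and accesses $\mathbf X$ only through at most $T$ products $\mathbf X\mathbf v$ or $\mathbf X^\top\mathbf a$. The vectors may be chosen adaptively and at random, and all other computation is free. First-order Lasso solvers and Algorithm 2 are of this form.

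**Theorem 4.** Fix $\alpha\in(0,1/2)$ and $B>0$. There is $c=c(B,\kappa)>0$ with the following property. Suppose that
$$p\ge n^8,\qquad s\to\infty,\qquad s=o(n/\ln p),\qquad T=o(s^2\ln p/n).$$
Let a $T$-pass procedure satisfy $\sup_{\mathcal P(s)}\Pr(FDP>\alpha)\to0$. Consider the model with $\boldsymbol\Sigma=\mathbf I$ and $\sigma=1$ in which $s_0=\lfloor cs\rfloor$ coefficients, at any fixed positions, equal $B\sqrt{\ln p/n}$. In this model, $|D\cap S_0|=o_{\Pr}(s_0)$.

So when $p\ge n^8$, no procedure with polylogarithmically many passes can extend Theorems 2 and 3(ii) beyond $\sqrt n$ times a polylogarithmic factor. This is so even when the signals to be found are numerous and far above (3).

The hidden confounders in the proof are modeled on the construction of Cai and Guo [4]. Here they act along a secret direction in the span of the signals, and a few passes cannot find that direction. The treatment of adaptive queries is in the spirit of [20].

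### 3.2 Exceptional supports

In the Gaussian *light bulb problem* we are given two lists $\mathbf f_1,\dots,\mathbf f_N$ and $\mathbf g_1,\dots,\mathbf g_N$ of $\mathcal N_n(0,\mathbf I)$ vectors. They are independent, except that one unknown pair $(\mathbf f_i,\mathbf g_{i'})$ is jointly Gaussian with cross-covariance $\rho\mathbf I$. The task is to find this pair.

The problem was posed for binary vectors by L. Valiant [23], and taking signs gives that version. For small constant $\rho$, the best running time that we know of is about $N^{1.58}$ [1, 14], which improves on [22].

**Theorem 5.** Fix $\rho\in(0,1-1/\kappa)$ and $\eta\in(0,1/4)$, and let $c=\rho\eta/16$. Suppose that $n\le p^\eta$ and $2\le s\le\sqrt n/\ln p$. Suppose that an algorithm runs in time $\mathcal T$ and, for every model in $\mathcal P(s)$, returns with probability at least $1/2$ a set of at most $2s$ indices that contains every $j$ with
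$$|\beta_j|\ge c\sqrt{s\ln p/n}.$$
Then the light bulb problem with $N=\lfloor p^{1-2\eta}\rfloor$, dimension $n$ and correlation $\rho$ can be solved in expected time $\mathcal T+O(np)$, with probability at least $1/2-o(1)$.

If $\mathcal T=np\,\mathrm{polylog}(p)$, the light bulb exponent obtained is at most $(1+\eta)/(1-2\eta)+o(1)$, which is arbitrarily close to 1. Unless such light bulb algorithms exist, two conclusions follow.

- Theorem 3(ii) cannot hold for all supports in nearly linear time, even if (3) is multiplied by a large constant. To see this, take $\alpha\le1/2$ and let $s$ be a large constant.
- No nearly linear time estimator has worst-case sup-norm error of smaller order than $\sqrt{s\ln p/n}$, which is already the order of the Euclidean error. In contrast, Corollary 1 attains $\sqrt{\ln p/n}$ in time quadratic in $p$.

## 4. Discussion

For $s_0\le\sqrt n/\ln p$, these results answer the computational question of [12] in two parts. The nodewise regressions are not needed for FDP control, nor for optimal power at typical supports. They do provide power against signals masked by correlated weak signals, and obtaining that power in the worst case is at least as hard as the light bulb problem.

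The results have limitations. The assumptions of [12] also allow $s_0>\sqrt n/\ln p$ when $\boldsymbol\Sigma^{-1}$ is sparse. Our upper bounds do not cover that case, and Theorem 4 does not rule it out. Theorem 4 counts passes, so it is not a lower bound on general running time, and we give no matching upper bound above $\sqrt n$. Finally, the tuning constants were chosen to keep the proofs short. The convergence in Theorems 2 and 3 is slow, and we report no numerical study.

## Appendix

### Extra lemmas

**Lemma 2.** Assume A1) for a sample of $m\le p$ observations with $m/\ln p\to\infty$. With probability tending to 1, $\mathrm{SE}(M)$ holds for $M=\lfloor m/(512\ln p)\rfloor$, and
$$\max_{j,l}|\hat\Sigma_{jl}-\Sigma_{jl}|\le C\sqrt{\ln p/m},\qquad\|\mathbf X^\top\boldsymbol\varepsilon/m\|_\infty\le3\sqrt{\kappa\ln p/m}.$$

*Proof.* The singular values of an $m\times2M$ standard Gaussian matrix lie within $\sqrt{2M}+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$ [7]. Take $x=\sqrt m/8$, and note that $\sqrt{2M}\le\sqrt m/8$. A union bound over at most $p^{2M}\le e^{m/256}$ sets of columns gives $\mathrm{SE}(M)$. The second claim follows from Bernstein's inequality and a union bound. For the third, given $\mathbf X$ satisfying $\mathrm{SE}(M)$, each $\mathbf x_j^\top\boldsymbol\varepsilon/m$ is centered Gaussian with variance at most $2\kappa/m$. ∎

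We also use Hoeffding's comparison [9, Theorem 4]: the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement.

### Proof of Lemma 1

Work on the event of Lemma 2 for the $n_1$ observations. There $\boldsymbol\xi=\nu\mathbf X^\top\boldsymbol\varepsilon/n_1$ has $\|\boldsymbol\xi\|_\infty\le\lambda/2$, and (1) holds with $M/(s_0+1)\to\infty$. Let $C_1=3/(1-q)$. We show by induction that $\boldsymbol\beta^i-\boldsymbol\beta$ has at most $(1+4C_1^2)s_0$ non-zero entries and Euclidean norm at most $C_1\lambda_i\sqrt{s_0}$. This holds for $i=0$.

The vector to be thresholded is $\boldsymbol\beta+\mathbf z+\boldsymbol\xi$, where $\mathbf z=\mathbf A(\boldsymbol\beta^i-\boldsymbol\beta)$. By (1), $\|\mathbf z_U\|_2\le qC_1\lambda_i\sqrt{s_0}$ whenever $|U|\le M$. A coordinate $j\notin S_0$ survives only if $|z_j|>\lambda_i/2$, so at most $4C_1^2s_0$ such coordinates survive. Moreover,
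$$|\beta_j^{i+1}-\beta_j|\le|z_j|+\tfrac32\lambda_i1\{j\in S_0\}.$$
Summing squares over the support of the error gives
$$\|\boldsymbol\beta^{i+1}-\boldsymbol\beta\|_2\le(qC_1+\tfrac32)\lambda_i\sqrt{s_0}=C_1\tfrac{1+q}2\lambda_i\sqrt{s_0}\le C_1\lambda_{i+1}\sqrt{s_0}.$$
The $\ell_1$ bound follows from the Cauchy–Schwarz inequality. ∎

### Proof of Theorem 1

Define
$$\mathbf G_i=\mathbf A\mathbf H_{i-1}\ \ (1\le i\le J),\qquad\mathbf H_i=\mathbf P_{U_i}\mathbf G_i\ \ (1\le i<J),\qquad\hat{\boldsymbol\Theta}=\nu\sum_{i=0}^{J-1}\mathbf H_i .$$
Step 2 computes $\mathbf G_i\boldsymbol\Xi_i$ with $2ir$ passes. Steps 3 and 4 compute $\hat{\mathbf b}=\hat{\boldsymbol\beta}_K+\hat{\boldsymbol\Theta}^\top\mathbf g$ by Horner's rule, with $2J$ passes. The total is $O(rJ^2)$. Substituting the model into $\mathbf g$ gives the stated expansion, with
$$\mathbf w=m^{-1/2}\hat{\boldsymbol\Theta}^\top\mathbf X^\top\boldsymbol\varepsilon,\qquad\boldsymbol\delta=\sqrt m\,(\mathbf H_0-\hat{\boldsymbol\Sigma}\hat{\boldsymbol\Theta})^\top(\boldsymbol\beta-\hat{\boldsymbol\beta}).$$

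**Step 1: the Gaussian term.** Each $\mathbf H_i$ has at most $M$ non-zero rows. So (1) gives $\|\mathbf H_i\|\le q^i$, and hence $\|\mathbf H_i\|_F\le q^i\sqrt k$. By $\mathrm{SE}(M)$,
$$m^{-1/2}\|\mathbf X\hat{\boldsymbol\Theta}\|\le\nu\sqrt{2\kappa}/(1-q)=(2\kappa)^{3/2}.$$
Since $\hat{\boldsymbol\Theta}$ does not depend on $\boldsymbol\varepsilon$, the claim about $\mathbf w$ follows.

**Step 2: the bias.** We have $\nu\hat{\boldsymbol\Sigma}\mathbf H_i=\mathbf H_i-\mathbf G_{i+1}$. Summing over $i$ gives
$$\mathbf H_0-\hat{\boldsymbol\Sigma}\hat{\boldsymbol\Theta}=\sum_{i=1}^{J-1}(\mathbf G_i-\mathbf H_i)+\mathbf G_J .\tag{4}$$

The matrix $\boldsymbol\Xi_i$ is independent of $\mathbf G_i$. So the squared norm of a row of $\mathbf G_i\boldsymbol\Xi_i$ equals that of the same row of $\mathbf G_i$ times a $\chi_r^2$ variable. The Chernoff bound gives $\Pr(\chi_r^2/r\notin[1/2,2])\le2e^{-0.09r}\le2p^{-4}$. Hence, with probability at least $1-2Jp^{-3}$, all these variables lie in $[r/2,2r]$.

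On that event, each discarded row of $\mathbf G_i$ has norm at most twice that of each of the $M$ retained rows. Its norm is therefore at most
$$2\|\mathbf H_i\|_F/\sqrt M\le2q^i\sqrt{k/M}.$$
By (1), each row of $\mathbf G_J$ has norm at most $q^J\le M^{-1/2}$. So every row of the matrix (4) has norm at most
$$\Big(\frac{2q}{1-q}+1\Big)\sqrt{k/M}\le8\kappa^2\sqrt{k/M}.$$
The triangle inequality now gives (2). ∎

### Proof of Corollary 1

Compute the pilot on all $n$ observations. Partition the coordinates into $\lceil p/k\rceil$ blocks of size at most $k=\lceil n/(s^2\ln^4p)\rceil$. Run Algorithm 1 on each block, with $m=n$ and $M$ as in Lemma 2. The time is $O((p/k)\,np\ln^3p)=O(s^2p^2\ln^7p)$. By Lemmas 1 and 2, Theorem 1 and a union bound, with probability tending to 1 every block has
$$\|\boldsymbol\delta\|_2\le C\sqrt k\,s\ln p/\sqrt n\le C(s\ln p/\sqrt n+1/\ln p).\qquad∎$$

### Proof of Theorem 2

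There are $O(\ln p)$ calls to Algorithm 1, each with $O(\ln^3p)$ passes. The remaining operations cost no more than the passes.

Condition on the first sample and on the held-out design, and work on the events of Lemmas 1 and 2. The sets $K_k$ are then fixed, so Theorem 1 applies. With probability tending to 1, for every $k$,
$$\|\boldsymbol\delta\|_2^2\le Ck\,s_0^2\ln^2p/n\le Ck .$$
The variable $\|\mathbf w\|_2^2$ is stochastically dominated by $8\kappa^3\chi_k^2$, and $\Pr(\chi_k^2>kx)\le(\sqrt2e^{-x/4})^k$. Take $x=\tau/(32\kappa^3)\to\infty$ and sum over $k$. It follows that, with probability tending to 1,
$$m\|\hat{\mathbf b}^{(k)}-\boldsymbol\beta_{K_k}\|_2^2\le\tau k\quad\text{for every }k\text{ used.}\tag{5}$$

Each null index in $D_k$ contributes more than $\tau^2$ to the left side of (5). So $D_k$ contains at most $k/\tau$ null indices. If $k$ is accepted, this is at most $\alpha|D_k|$. ∎

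### Proof of Theorem 3

**(i)** Let $S$ be uniformly random of size $s_0\le\sqrt p/\ln p$. Each column of $\boldsymbol\Sigma$ has Euclidean norm at most $\kappa$, and hence at most $\kappa^2p^{1/10}$ heavy entries.

Three heavy entries of a given column fall in the rows $S$ with probability at most $(\kappa^2p^{1/10}s_0/p)^3\le\kappa^6p^{-6/5}$. A union bound over the columns gives R1).

Let $Y$ be the sum in R2) for a given column. Then $\mathrm EY\le(s_0/p)\kappa\sqrt p\le\kappa/\ln p$. Its terms lie in $[0,p^{-1/20}]$, so Hoeffding's comparison gives
$$\mathrm E\exp(p^{1/20}Y)\le\exp\{(e-1)p^{1/20}\kappa/\ln p\}.$$
Thus $\Pr(Y>2\kappa/\ln p)\le\exp\{-(3-e)\kappa p^{1/20}/\ln p\}$, and a union bound gives R2).

The count in R3) has mean at most $\kappa^2p^{1/10}s_0^2/(p-1)\le Cs_0p^{-2/5}$. Markov's inequality gives R3).

**(ii)** Write $t=\sqrt{2\ln(p/s_0)}\ge\sqrt{\ln p}$ and $L=\tau^{1/4}$. Call $j$ *strong* if $|\beta_j|\ge(1+a)\beta_j^*$. Work on the events of Lemmas 1 and 2 and on (5). Constants may now depend on $a$ and $\alpha$.

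Let $\mathbf h=\boldsymbol\beta-\bar{\boldsymbol\beta}$, and let $F$ be the set of null indices with $\bar\beta_j\ne0$. Since $|h_j|\le|\beta_j-\hat\beta_j|+L\lambda1\{j\in S_0\}$, Lemma 1 gives
$$\|\mathbf h\|_2\le CL\lambda\sqrt{s_0},\qquad\|\mathbf h\|_1\le CL\lambda s_0,\qquad|F|\le Cs_0/L^2 .$$

On the first sample, $\xi_j=\mathbf x_j^\top\boldsymbol\varepsilon/(\sigma\|\mathbf x_j\|_2)$ is standard normal, and
$$u_j=\|\mathbf x_j\|_2\beta_j+\sigma\xi_j+\frac{n_1}{\|\mathbf x_j\|_2}\sum_{l\ne j}\hat\Sigma_{jl}h_l .$$
Put $d_j=\sqrt n\sum_{l\ne j}\Sigma_{jl}h_l$. By A2), $\sqrt{\ln p}\,\|\mathbf h\|_1\le CL$. So Lemma 2 gives
$$\big|u_j-\|\mathbf x_j\|_2\beta_j-\sigma\xi_j\big|\le C|d_j|+CL .\tag{6}$$
Here $L=o(t)$, and $\|\mathbf x_j\|_2^2=n\Sigma_{jj}\{1+o(1)\}$ uniformly in $j$.

**Step 1: few scores are large.** We have $\sum_jd_j^2\le Cn\|\mathbf h\|_2^2\le CL^2s_0\ln p$. The expected number of $j$ with $|\xi_j|>t$ is $o(s_0)$. By (6), with probability tending to 1, at most $C_2L^2s_0$ indices have $|u_j|>(1+a/2)\sigma t$, for a constant $C_2$.

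Let $k^*$ be the power of 2 in $[C_2L^2s_0,2C_2L^2s_0)$. By A2), $M\ge c\,s_0^2\tau^4$, so $k^*\le M$ for large $p$.

**Step 2: most strong indices have large scores.** Remove from $S_0$ every $j$ that has a heavy entry $\Sigma_{jl}$ with $l\in(S_0\cup F)\setminus\{j\}$. By R1) and R3), at most $2|F|+s_0p^{-1/5}=o(s_0)$ indices are removed.

The vector $\mathbf h$ is supported on $S_0\cup F$. So R2) bounds the sum of $|d_j|$ over the remaining indices of $S_0$ by
$$2\kappa\sqrt n\,\|\mathbf h\|_1/\ln p\le CLs_0/\sqrt{\ln p}=o(s_0).$$
Thus all but $o_{\Pr}(s_0)$ indices of $S_0$ have both $|d_j|\le1$ and $|\xi_j|\le\sqrt t$. By (6), the strong ones among them have $|u_j|>(1+a/2)\sigma t$. By Step 1, they belong to $K_{k^*}$.

**Step 3: cleaning retains them.** A strong index has $\sqrt m|\beta_j|\ge c\tau^2$. By (5), at most $Ck/\tau^3$ strong indices lie in $K_k\setminus D_k$.

Suppose that $k^*$ is accepted, and let $\hat k\ge k^*$ be the largest accepted value. Since $FDP\le\alpha$, we have $|D|\le s_0/(1-\alpha)$, and so $\hat k\le C\tau s_0$. As $K_{\hat k}\supset K_{k^*}$, the output misses at most $o_{\Pr}(s_0)+Cs_0/\tau^2$ strong indices.

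Suppose that $k^*$ is not accepted. Then $|D_{k^*}|<k^*/(\alpha\tau)=o(s_0)$, while $D_{k^*}$ contains all but $o_{\Pr}(s_0)$ strong indices. In this case there are only $o_{\Pr}(s_0)$ strong indices altogether.

**(iii)** Replace $D$ by $\emptyset$ when $|D|>s_0/(1-\alpha)$. This changes $D$ with probability $o(1)$. Pick a uniformly random element of $S_0$ and condition on the other elements. The chosen element is then uniform over $p-s_0+1$ positions.

Let $P_j$ be the law of the data when it is at position $j$, and $P_0$ the law when it is deleted. Under $P_j$ and given $\mathbf X$, $\ln(dP_j/dP_0)$ is $\mathcal N(v/2,v)$, where $v=(1-a)^2t^2\chi_n^2/n$. It exceeds $(1-a)t^2/2$ with probability $o(1)$. Hence
$$P_j(j\in D)\le(p/s_0)^{1-a}P_0(j\in D)+o(1).$$
Averaging over $j$ gives $\mathrm E|D\cap S_0|/s_0\le C(s_0/p)^a+o(1)\to0$. ∎

### Proof of Theorem 4

Let $Q$ be the model in the statement. Write $K$ for its support, $k=|K|$, and $b=B\sqrt{\ln p/n}$. Put $d=\lfloor s/2\rfloor$ and $p'=p-k$. The assumptions imply $T=o(s)$, so $T\le n$ for large $p$.

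**Step 1: the alternatives.** Let $S\subset K^c$ be a uniformly random set of size $d$. Let $\boldsymbol\zeta\in\{\pm k^{-1/2}\}^K$ have independent symmetric signs. Set
$$\omega^2=\frac{d\ln p}{100n},\qquad\theta=\frac{b\sqrt k\,(1+\omega^2)}{\omega}.$$
Let $\mathbf X_K\in\mathbb R^{n\times k}$, $\mathbf e\in\mathbb R^n$ and $\mathbf W\in\mathbb R^{n\times p'}$ have independent standard normal entries. Define
$$\mathbf y=b\mathbf X_K\mathbf 1+\mathbf e,\qquad\mathbf X_{K^c}=\mathbf W+\mathbf f\mathbf 1_S^\top,\qquad\mathbf f=(\theta\mathbf X_K\boldsymbol\zeta+\omega\mathbf e)/\sqrt d .$$
Replacing $\mathbf f$ by 0 gives $Q$.

For fixed $(\boldsymbol\zeta,S)$ the rows are i.i.d. Gaussian. Regressing $\mathbf e$ on $\mathbf X$ shows that this is a linear model with $\sigma^2=1/(1+\omega^2)$ and
$$\beta_j=b(1-\sqrt k\,\zeta_j)\ \ (j\in K),\qquad\beta_l=\frac{\omega}{(1+\omega^2)\sqrt d}\ \ (l\in S).$$
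All other coefficients vanish. In particular, $j\in K$ is null exactly when $\zeta_j>0$.

We have $\|\boldsymbol\Sigma-\mathbf I\|\le\theta+\theta^2+\omega^2$, where $\omega\to0$ and $\theta\le20B\sqrt{k/d}$. So the model lies in $\mathcal P(s)$ when $c$ is small enough and $p$ is large.

**Step 2: the transcript.** Give $\mathbf X_K$ and $\mathbf e$ to the procedure. Condition on them and on its internal randomness; their law is the same in all the models. With probability tending to 1, $\|\mathbf X_K\|\le2\sqrt n$ and $\|\mathbf e\|_2^2\le2n$. We assume this, so that $\|\mathbf f\|_2^2\le Cn/d$.

We may assume that the queries are made to $\mathbf X_{K^c}$, and that the left queries $\mathbf a$ and the right queries $\mathbf v$ each form an orthonormal system. Let $\boldsymbol\Pi_L$ and $\boldsymbol\Pi_R$ be the projections onto the spans of the earlier left and right queries. The new information in an answer is
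$$(\mathbf I-\boldsymbol\Pi_R)\mathbf X_{K^c}^\top\mathbf a\quad\text{or}\quad(\mathbf I-\boldsymbol\Pi_L)\mathbf X_{K^c}\mathbf v .$$
Its Gaussian part is independent of the past, because it involves only directions of $\mathbf W$ orthogonal to those already revealed. Pad it with independent standard Gaussian noise on the range of $\boldsymbol\Pi_R$ or $\boldsymbol\Pi_L$, respectively. Given the past, the padded answer is Gaussian with identity covariance and mean
$$(\mathbf a^\top\mathbf f)(\mathbf I-\boldsymbol\Pi_R)\mathbf 1_S\quad\text{or}\quad(\mathbf v^\top\mathbf 1_S)(\mathbf I-\boldsymbol\Pi_L)\mathbf f .\tag{7}$$
Under $Q$ the means are zero. The queries and $D$ are functions of the padded transcript.

Let $P$ be the joint law of $\boldsymbol\zeta$, $S$ and the padded transcript. Put $\Lambda=(\ln p)/10$. Define a simpler law $P'$ by changing the means: right answers have mean 0, and the $i$th left answer has mean $\gamma_i\mathbf 1_S$, where
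$$\gamma_i=(\mathbf a_i^\top\mathbf f)\,1\Big\{\sum_{j\le i}(\mathbf a_j^\top\mathbf f)^2\le\Lambda\Big\}.$$
Thus $\sum_i\gamma_i^2\le\Lambda$.

**Step 3: $P'$ is close to $Q$ and hides $S$.** Fix $\boldsymbol\zeta$, and let $\mathbf z_i$ be the left answers. Given $S$, the likelihood ratio of $P'$ to $Q$ is
$$\mathcal L_S=\exp\Big\{\sum_i(\gamma_i\mathbf z_i^\top\mathbf 1_S-d\gamma_i^2/2)\Big\}.$$
The $\gamma_i$ are predictable and do not depend on $S$. So $\mathcal L_S\mathcal L_{S'}$ equals the likelihood ratio for the means $\gamma_i(\mathbf 1_S+\mathbf 1_{S'})$, multiplied by $\exp(|S\cap S'|\sum_i\gamma_i^2)$. Hence $\mathrm E_Q\mathcal L_S\mathcal L_{S'}\le e^{\Lambda|S\cap S'|}$. For independent $S$ and $S'$, Hoeffding's comparison gives
$$\mathrm Ee^{\Lambda|S\cap S'|}\le\exp(d^2e^\Lambda/p')\to1 .$$
Therefore the law of $\boldsymbol\zeta$ and the transcript under $P'$ is within $o(1)$, in total variation, of the law under which the transcript follows $Q$ and $\boldsymbol\zeta$ is independent of it.

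Conditionally on $l\in S$, the same calculation bounds the second moment of the likelihood ratio by $2e^\Lambda$ for large $p$. Let $V\subset K^c$ be any set determined by the transcript, with $|V|\le n^5$. Two applications of the Cauchy–Schwarz inequality give
$$P'(V\cap S\ne\emptyset)\le\frac d{p'}\sum_l\{2e^\Lambda Q(l\in V)\}^{1/2}\le d\,(2e^\Lambda n^5/p')^{1/2}\to0,\tag{8}$$
since $d\le n$ and $p\ge n^8$.

**Step 4: $P$ is close to $P'$.** Call a left query *bad* if it makes $\sum_j(\mathbf a_j^\top\mathbf f)^2$ exceed $\Lambda$. Call a right query *bad* if $|v_l|>n^{-2}$ for some $l\in S$.

A unit vector has at most $n^4$ entries that large. So (8) shows that a bad right query occurs with $P'$-probability $o(1)$.

For left queries, with $\boldsymbol\Pi_L$ now the projection onto all of them,
$$\sum_j(\mathbf a_j^\top\mathbf f)^2\le2\theta^2\|\boldsymbol\Pi_L\mathbf X_K\boldsymbol\zeta\|_2^2/d+(\ln p)/25 .$$
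When $\boldsymbol\zeta$ is independent of the transcript, the first term has mean at most $8\theta^2Tn/(kd)=o(\ln p)$. By Markov's inequality and Step 3, a bad left query also occurs with $P'$-probability $o(1)$.

Let $P''$ use the means (7) before the first bad query, and the means of $P'$ from that query on. The squared differences between the conditional means under $P''$ and $P'$ sum to at most
$$2\|\mathbf f\|_2^2\,Td^2n^{-4}\le C/n .$$
By the chain rule for relative entropy and Pinsker's inequality, $P''$ and $P'$ are within $o(1)$ in total variation. A bad query therefore has $P''$-probability $o(1)$. Since $P$ and $P''$ agree until one occurs, $P$ and $P'$ are also within $o(1)$.

**Step 5: conclusion.** Suppose that $Q(|D\cap K|\ge\eta k)\ge\eta$ along a subsequence, for some $\eta>0$. On that event, if $\boldsymbol\zeta$ is independent of $D$, more than a fraction $\alpha$ of $D\cap K$ has $\zeta_j>0$, with conditional probability tending to 1. By Steps 3 and 4, with $P$-probability at least $\eta-o(1)$, more than a fraction $\alpha$ of $D\cap K$ is null.

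If $|D|>2s$, then $FDP>1/2$. By (8) and Step 4, the event that $|D|\le2s$ and $D\cap S\ne\emptyset$ has $P$-probability $o(1)$. In the remaining case, every index in $D\setminus K$ is null. So $P(FDP>\alpha)\ge\eta-o(1)$. Since $P$ is a mixture of models in $\mathcal P(s)$, this contradicts the assumed FDP control. ∎

### Proof of Theorem 5

The reduction uses Gaussian cloning and rejection sampling, two devices familiar from [3]. Put $d=s-1$, $\gamma=\eta/8$ and $\omega=\gamma\sqrt{d\ln p/n}$. Then $\omega\to0$.

**Step 1: the target model.** Let $S$ have size $d$, let $j^*\notin S$, and put $\mathbf v=\mathbf 1_S/\sqrt d$. Write $\mathbf e_{j^*}$ for the $j^*$th coordinate vector. Generate each observation as
$$y\sim\mathcal N(0,1),\qquad\mathbf x=\mathbf z+\omega y\mathbf v,\qquad\mathbf z\sim\mathcal N_p\{0,\ \mathbf I+\rho(\mathbf e_{j^*}\mathbf v^\top+\mathbf v\mathbf e_{j^*}^\top)\},$$
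with $\mathbf z$ independent of $y$. The eigenvalues of $\boldsymbol\Sigma$ lie in $[1-\rho,1+\rho+\omega^2]$. Inverting $\boldsymbol\Sigma$ on the span of $\mathbf e_{j^*}$ and $\mathbf v$ gives
$$\boldsymbol\beta=\frac{\omega(\mathbf v-\rho\mathbf e_{j^*})}{1-\rho^2+\omega^2},\qquad\sigma^2=\frac{1-\rho^2}{1-\rho^2+\omega^2}.$$
For large $p$ this model lies in $\mathcal P(s)$, and $|\beta_{j^*}|\ge\rho\omega\ge c\sqrt{s\ln p/n}$.

**Step 2: the construction.** Given a light bulb instance, replace each $\mathbf g_i$ by $d$ *clones*. These are drawn from the law of $d$ independent $\mathcal N_n(0,\mathbf I)$ vectors conditioned to have sum $\sqrt d\,\mathbf g_i$. Unconditionally, all the clones are independent and standard. The $d$ clones of the planted $\mathbf g_{i'}$ each have cross-covariance $(\rho/\sqrt d)\mathbf I$ with the planted $\mathbf f_i$.

Draw $\mathbf y\sim\mathcal N_n(0,\mathbf I)$. Let $\pi=p^{-\eta}$, $p'=p-N$ and $\mu=\omega\|\mathbf y\|_2/\sqrt d$. Let $\phi$ be the standard normal density, and let $\psi$ be the density proportional to $\{\phi(x)-\pi\phi(x-\mu)\}_+$. Draw $Y\sim\mathrm{Bin}(p',\pi)$. With probability tending to 1, $Y\ge Nd$; otherwise we stop. Form $p$ columns of three kinds:

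- the $N$ vectors $\mathbf f_i$;
- $Y$ *shifted* columns, namely the $Nd$ clones and $Y-Nd$ new standard Gaussian vectors, each with $\omega\mathbf y/\sqrt d$ added;
- $p'-Y$ *compensating* columns, each with density $\psi$ along $\mathbf y/\|\mathbf y\|_2$ and standard Gaussian on the orthogonal complement.

Permute the columns uniformly at random. The density $\psi$ is sampled by rejection from $\phi$, with acceptance probability at least $1-\pi$. So the construction takes expected time $O(np)$.

**Step 3: the distribution of the data.** Apart from the $d$ planted clones, there are $Y-d$ shifted columns. Let $Y'\sim\mathrm{Bin}(p'-d,\pi)$. In law, $Y$ is $Y'$ plus an independent variable with values in $[0,d]$. A binomial law is unimodal, so a unit shift moves it in total variation by its largest point mass. Hence $Y-d$ and $Y'$ are within $Cd/\sqrt{\pi p}=o(1)$ in total variation.

With $Y'$ in place of $Y-d$, the $p'-d$ non-planted shifted and compensating columns, in random order, are i.i.d. given $\mathbf y$. Their component along $\mathbf y$ has density $\pi\phi(\cdot-\mu)+(1-\pi)\psi$. This density differs from $\phi$ in total variation by at most
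$$\int\{\pi\phi(x-\mu)-\phi(x)\}_+\,dx\le\Pr\{\mathcal N(0,1)>\mu^{-1}\ln(1/\pi)-\mu/2\}.$$
When $\|\mathbf y\|_2\le2\sqrt n$, we have $\mu\le2\gamma\sqrt{\ln p}$. The threshold on the right is then at least $3\sqrt{\ln p}$, and the probability is at most $p^{-4}$.

Summing over columns, the data are within $o(1)$ in total variation of a mixture of target models. In these models, $j^*$ is the position of the planted $\mathbf f_i$, and $S$ is the set of positions of the planted clones.

**Step 4: finding the pair.** With probability at least $1/2-o(1)$, the algorithm returns at most $2s$ columns that include the planted $\mathbf f_i$. Compute the inner product of every returned $\mathbf f$-vector with every $\mathbf g$-vector, which takes time $O(sNn)=O(np)$. Output the pair with the largest inner product. Since $n/\ln p\to\infty$, with probability tending to 1 the planted inner product exceeds $\rho n/2$ and all others are smaller. ∎
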